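# A Nearly Tight Square-Root Law for Query-Efficient Private Maximization of Smooth Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The private continuous greedy algorithm of Sadeghi and Fazel (2021) maximizes a monotone submodular function over a rank-$r$ matroid on $n$ elements. Its additive error bound has order $\sqrt{L\Delta r^3 n\ln n/\epsilon}$, where $\Delta$ is the sensitivity and $L$ is the smoothness of the multilinear extension. We show that the factor $n$ can be removed, and that over a wide range of parameters the rest of this bound is necessary.

Let $0<\epsilon\le1$, let $r$ be sufficiently large, and suppose that $n\ge r^4$ and $\Delta\ln n/(r\epsilon)\le L\le r\Delta/\epsilon$. For every curvature bound $\kappa\in(0,1]$, an $\epsilon$-differentially private $(1-\frac\kappa e)$-approximation algorithm with polynomially many queries must have error $\Omega(\sqrt{L\Delta r^3\ln n/\epsilon})$. This holds under a cardinality constraint, even if the algorithm evaluates the multilinear extension, or any other linear functional of the objective, exactly. We also give an algorithm for all matroids that matches this bound within a factor $\mathcal O(\sqrt{\ln n})$, using $\mathrm{poly}(n,\ln\frac1{\kappa\epsilon})$ ordinary value queries.

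## 1 Introduction

For a set function $F:2^V\to\mathbb R$, write $F(v\mid S)=F(S\cup\{v\})-F(S)$. The *second differences* of $F$ are the numbers

$$F(v\mid S\cup\{u\})-F(v\mid S),\qquad u\ne v,\quad u,v\notin S.$$

The function is submodular when none of them is positive. Their magnitude measures how strongly two elements interact, and it controls the discretization error of the continuous greedy method.

**Example 1.** *An agency picks $r$ outreach channels for $T$ people, who belong to public groups of sizes $T_1,T_2,\dots$. Channel $v$ reaches person $t$ independently with a private probability $p_{tv}\le1/r$. Let $C_j(S)$ be the expected number of people reached in group $j$. To balance the groups, the agency maximizes $F(S)=\sum_jT_j\ln(1+C_j(S)/T_j)$. One person changes $F$ by at most $1$, and the second differences of $F$ lie in $[-2T/r^2,0]$.*

Let $n=|V|$. Suppose that one person changes $F$ by at most $\Delta$ and that the second differences have magnitude at most $L$. Sadeghi and Fazel (2021, Lemma 3) show that $K$ noisy continuous greedy steps give an $\epsilon$-private $(1-\frac1e)$-approximation with additive error

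$$\frac{Lr^2}{2K}+\mathcal O\Big(\frac{K\Delta r\,n\ln n}{\epsilon}\Big).\tag{1}$$

Balancing the two terms gives $\sqrt{L\Delta r^3n\ln n/\epsilon}$. The exponential mechanism over all feasible sets has error only $\mathcal O(\Delta r\ln n/\epsilon)$, whatever $L$ is, but it may need $n^{\Omega(r)}$ queries. One might therefore suspect that the dependence on $L$, and with it the square root, comes only from discretization. We prove that it is a property of the problem once the number of queries is limited.

### 1.1 Preliminaries

**Notation.** We write $1_S$ for the indicator vector of $S$, and $d(S)=\langle d,1_S\rangle$ for a vector $d$. The multilinear extension of $F$ is $f(x)=\mathbb E_{R\sim x}F(R)$, where $R$ contains each $v$ independently with probability $x_v$. The largest value of $F$ on a feasible set is $\mathrm{OPT}$.

**Smoothness and curvature.** We call $F$ *$L$-smooth* if its second differences have magnitude at most $L$. Equivalently, the entries of $\nabla^2f$ have magnitude at most $L$, which is the $\ell_1$-smoothness used in (1). The total curvature of $F$ is at most $\kappa$ if $F(v\mid V\setminus\{v\})\ge(1-\kappa)F(v\mid\emptyset)$ for all $v$. Let $\mathcal F(\kappa,L)$ be the class of monotone, submodular, $L$-smooth functions with $F(\emptyset)=0$ and total curvature at most $\kappa$. This class is convex.

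**Oracles.** A *linear query* is a vector $(a_S)_{S\subseteq V}$, and its answer is the exact real number $\sum_Sa_SF(S)$. A value $F(S)$, a value $f(x)$ and a partial derivative of $f$ each cost one linear query. Queries may be adaptive, and computation between them is unrestricted.

**Approximation.** An algorithm is an *$(\alpha,\mathcal E)$-approximation* if, for every $F\in\mathcal F(\kappa,L)$, it returns a feasible set $S$ with $\mathbb EF(S)\ge\alpha\,\mathrm{OPT}-\mathcal E$.

### 1.2 Related work

**Non-private submodular maximization.** With polynomially many value queries, the ratio $1-\frac1e$ cannot be improved (Nemhauser and Wolsey, 1978). Sviridenko et al. (2017) showed that $1-\frac\kappa e$ is the corresponding threshold for curvature $\kappa$. Such lower bounds hide an optimal set among elements that look identical on typical queries; see also Vondrák (2013). They do not apply directly to an exact multilinear oracle, whose answers depend on the atypical sets as well.

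**Private algorithms.** Under a cardinality constraint, the private greedy algorithm of Mitrovic et al. (2017) has ratio $1-\frac1e$ and error $\mathcal O(\Delta r^2\ln n/\epsilon)$. Under a matroid constraint its ratio is $\frac12$. Rafiey and Yoshida (2020) reached $1-\frac1e$ for matroids with a much larger error. Zadicario and Milo (2026) treat knapsacks with value queries under approximate privacy. Smaller errors are known for *decomposable* objectives, to which each person contributes a bounded submodular summand (Gupta et al., 2010; Ghazi et al., 2024). Our lower bound does not concern that subclass.

Sadeghi and Fazel (2021) also propose a variant with ratio $1-\frac\kappa e$. It adds a data-dependent linear constraint that is not perturbed. On a modular objective this constraint forces an exact maximizer, so the privacy proof does not carry over as written. We do not rely on that variant.

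**Private lower bounds.** The published bounds we know are $\Omega(\Delta r\ln(n/r)/\epsilon)$ for pure privacy (Gupta et al., 2010) and $\Omega(\Delta r\ln(\epsilon/\delta)/\epsilon)$ for approximate privacy on large ground sets (Chaturvedi et al., 2023). Both hold for algorithms with unlimited queries, so neither can exceed the error of the exponential mechanism. Linder et al. (2025) combine privacy with query lower bounds for a different task, the evaluation of black-box statistics.

### 1.3 Contributions

Throughout, $0<\epsilon\le1$ and $\kappa\in(0,1]$.

- In Section 3, we consider $\epsilon$-private $(1-\frac\kappa e,\mathcal E)$-approximations that make polynomially many linear queries. For sufficiently large $r$ and $n\ge r^4$, we prove that
$$\mathcal E=\Omega\Big(\min\Big\{Lr^2,\ \sqrt{\frac{L\Delta r^3\ln n}{\epsilon}},\ \frac{\Delta r^2\ln n}{\epsilon}\Big\}\Big).$$
The bound holds for the constraint $|S|\le r$, which is both a matroid and a knapsack constraint. Theorem 3 also covers more queries, slightly smaller ratios and approximate privacy.

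- In Section 4, we give an $\epsilon$-private algorithm for every matroid and every $L\le r\Delta/\epsilon$. It makes $\mathrm{poly}(n,\ln\frac1{\kappa\epsilon})$ value queries and has ratio $1-\frac\kappa e$. Its error is (1) without the factor $n$, for $K=\lceil\sqrt{\epsilon Lr/\Delta}\rceil$.

- For $n\ge r^4$ and $\Delta\ln n/(r\epsilon)\le L\le r\Delta/\epsilon$, the two bounds differ by a factor $\mathcal O(\sqrt{\ln n})$ (Corollary 1). In this range, no query-efficient algorithm can improve the exponent of $L$, $\Delta$, $r$ or $\epsilon$ in the square-root bound.

## 2 Differential privacy

A dataset $D$ is a tuple of records, and two datasets are neighbors if they differ in one record. A family of objectives $(F_D)$ is *$\Delta$-sensitive* if $\|F_D-F_{D'}\|_\infty\le\Delta$ for all neighbors $D,D'$. The algorithm knows $V$, the constraint and the numerical parameters. It sees the data only through an oracle for $F_D$, and only its final output is released.

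**Definition 1.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if, for every $\Delta$-sensitive family in $\mathcal F(\kappa,L)$, all neighbors $D,D'$ and every collection $\mathcal H$ of outputs,*

$$\mathbb P[\mathcal A(F_D)\in\mathcal H]\le e^\epsilon\,\mathbb P[\mathcal A(F_{D'})\in\mathcal H]+\delta.$$

*It is $\epsilon$-private if this holds with $\delta=0$.*

Applying the definition $T$ times gives the following standard fact (Dwork and Roth, 2014).

**Theorem 1** (Group privacy)**.** *If $\mathcal A$ is $(\epsilon,\delta)$-private and $D,D'$ differ in $T$ records, then $\mathbb P[\mathcal A(F_D)\in\mathcal H]\le e^{T\epsilon}\big(\mathbb P[\mathcal A(F_{D'})\in\mathcal H]+\delta/\epsilon\big)$.*

**Theorem 2** (Exponential mechanism and composition; McSherry and Talwar, 2007; Dwork and Roth, 2014)**.** *Let $q$ be a $\Delta$-sensitive score on a finite set $\mathcal C$. Sampling $B\in\mathcal C$ with probability proportional to $e^{\eta q(B)}$ is $2\eta\Delta$-private, and $\mathbb Eq(B)\ge\max q-\ln|\mathcal C|/\eta$. Under adaptive composition, the parameters of pure privacy add.*

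## 3 A lower bound for exact linear queries

We construct two close objectives $F_0$ and $F_1$. In both, a large set $X\cup Z$ consists of good elements, and the remaining set $Y$ is slightly worse.

The function $F_0$ treats $X$ and $Z$ alike. In $F_1$, the first few elements chosen from $Z$ behave like elements of $Y$, so an efficient algorithm cannot find $Z$ and must use $X$. This disguise changes values only by order $\beta^2$, where $\beta$ is the relative disadvantage of $Y$. Privacy then forces the algorithm to favor $X$ on $F_0$ too, although $F_0$ carries no information about which part of $X\cup Z$ is $X$.

Fix an integer $\tau\ge1$ and $\gamma\ge0$. Assume that $n\ge r^4$ and $\tau/r+\gamma/\kappa\le c$, for a small absolute constant $c>0$. In particular, $r$ and $n$ exceed any fixed constant that we need. Set

$$k=240\tau,\qquad a=k/r,\qquad \beta_0=48(a+\gamma/\kappa)\le\tfrac12 .$$

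The construction has two free parameters, $\beta\in[\beta_0,\frac12]$ and $M\in(0,Lr^2/2]$.

### 3.1 The hard instances

Draw a uniformly random partition $V=O\cup X\cup Z\cup Y$ with $|O|=r$, $|X|=\lceil n^{7/12}\rceil$ and $|Z|=\lceil n^{2/3}\rceil$. Let $P=O\cup X$. Since $r\le n^{1/4}$,

$$\max\Big\{\frac{r^2}{|P|},\ \frac{r|Z|}{n-|P|},\ \frac{|X|}{|X\cup Z|}\Big\}\le n^{-1/15}.\tag{2}$$

For a set $S$, let $o,x,z,y$ be the sizes of its intersections with $O,X,Z,Y$, each divided by $r$. Call $S$ *typical* if $o\le a$ and $z\le a$.

Given $P$, the sets $O\subseteq P$ and $Z\subseteq V\setminus P$ are uniformly random. A union bound over the $k$-subsets of a fixed $S$, together with (2), gives

$$\mathbb P[S\text{ is not typical}\mid P]\le2\,\frac{(|S|/r)^k}{k!}\,n^{-16\tau}.\tag{3}$$

Define $\phi$ on $[0,1]$ by $\phi(u)=e^{-u}$ for $u\le a$, and $\phi(u)=e^{-a}(1+a-u)$ for $u\ge a$. Define $h$ on $[0,\infty)$ by $h(0)=0$ and the following derivative: $h'$ equals $1$ on $[0,\beta]$, decreases linearly to $0$ on $[\beta,5\beta]$, and is $0$ afterwards. Thus $0\le h(u)\le\min\{u,3\beta\}$. Let

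$$\begin{aligned}
R_0(S)&=\phi(o)\,e^{-x-z-(1-\beta)y},\\
R_1(S)&=R_0(S)\,e^{\beta h(z)},\\
\bar R(S)&=e^{-o-x-(1-\beta)(z+y)}.
\end{aligned}$$

Note that $R_0$ depends on the partition only through $(O,X\cup Z)$, and $\bar R$ only through $P$.

**Lemma 1.** *The functions $1-R_0$ and $1-R_1$ vanish on $\emptyset$, have marginals in $[0,1/r]$, and have second differences in $[-1/r^2,0]$. Moreover,*

$$0\le R_1-R_0\le3\beta^2,\qquad 0\le\bar R(S)-R_1(S)\le e^{-|S|/(2r)},$$

*and $R_1(S)=\bar R(S)$ for typical $S$.*

*Proof.* Each of $R_0,R_1$ is a product of four functions, one of each of $o,x,z,y$. Every factor is continuously differentiable and takes values in $[0,1]$. Its first derivative lies in $[-1,0]$, and its second derivative lies in $[0,1]$ almost everywhere. The only case that needs checking is $\psi(z)=e^{-z+\beta h(z)}$. Here

$$\psi''=\psi\cdot\big((1-\beta h')^2+\beta h''\big),$$

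with $\frac14\le(1-\beta h')^2\le1$ and $-\frac14\le\beta h''\le0$.

Adding an element increases one variable by $1/r$, which gives the bound on marginals. A second difference of $R_i$ involves either the second difference of one factor or the product of the first differences of two factors. In both cases it lies in $[0,1/r^2]$.

Next, $R_1-R_0=R_1(1-e^{-\beta h(z)})\le3\beta^2$. Finally, $\phi(o)\le e^{-o}$ and $h(z)\le z$, with equality for typical $S$ because $a\le\beta$. Hence $0\le R_1\le\bar R\le e^{-|S|/(2r)}$, and $R_1=\bar R$ on typical sets. □

### 3.2 Masking exact queries

One exact evaluation of the multilinear extension of $R_1$ could reveal the whole partition. We prevent this by adding Gaussian noise whose covariance is proportional to the second-moment matrix of the signal. The divergence calculation below is familiar from adaptive sensing (Arias-Castro et al., 2013; Price and Woodruff, 2013).

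**Lemma 2.** *Let $U$ be a random vector with finite support, let $\Sigma=\mathbb E[UU^\top]$, and let $\xi\sim\mathcal N(0,\sigma^2\Sigma)$ be independent of $U$. Consider an algorithm that makes at most $Q$ adaptive linear queries to a vector. For each value $u$ of $U$, let $\mathrm{TV}(u)$ be the total variation distance between its output distributions on $u+\xi$ and on $\xi$. Then $\mathbb E\,\mathrm{TV}(U)\le\sqrt Q/(2\sigma)$.*

*Proof.* Write $\Sigma=WW^\top$, with $W$ of full column rank. Then $U=W\tilde U$ with $\mathbb E[\tilde U\tilde U^\top]=I$, and $\xi=\sigma W\zeta$ with $\zeta$ standard Gaussian. We may therefore assume that $\Sigma=I$.

Fix the algorithm's coins. Replace each query by its normalized component orthogonal to the earlier queries, and skip it if that component is zero. This loses no information. Given the past, the answer to the $i$th query $a_i$ has law $\mathcal N(0,\sigma^2)$ on input $\xi$, and law $\mathcal N(\langle a_i,u\rangle,\sigma^2)$ on input $u+\xi$.

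By the chain rule, the Kullback–Leibler divergence of the first transcript from the second is

$$\frac1{2\sigma^2}\,\mathbb E\sum_i\langle a_i,u\rangle^2,$$

where the expectation is over the run on $\xi$. That run is independent of $U$, and $\mathbb E\langle a_i,U\rangle^2=1$ for every fixed unit vector $a_i$. The average divergence is thus at most $Q/(2\sigma^2)$. Pinsker's and Jensen's inequalities complete the proof. □

We apply this conditionally on $P$, with $U=\bar R-R_1\in\mathbb R^{2^V}$ and $\sigma=n^{2\tau}$. That is, given $P$, we draw

$$\xi\sim\mathcal N\big(0,\ \sigma^2\,\mathbb E[UU^\top\mid P]\big)$$

independently of $(O,Z)$. A small strictly submodular term will absorb this noise, and a modular term will set the curvature. Let

$$\nu=n^{-4},\qquad H(S)=\nu|S|(2n-|S|),\qquad \mu=\tfrac1r+2n\nu,\qquad\lambda=\mu(1-\kappa)/\kappa,$$

and define

$$\begin{aligned}
F_0(S)&=M\big(1-R_0(S)+H(S)+\lambda|S|\big),\\
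F_1(S)&=M\big(1-R_1(S)+H(S)+\lambda|S|+\xi(S)\big).
\end{aligned}$$

Let $\mathcal V$ be the event $\|\xi\|_\infty\le\nu/2$.

**Lemma 3.** *We have $\mathbb P[\mathcal V]\ge1-1/n$. On $\mathcal V$, both $F_0$ and $F_1$ belong to $\mathcal F(\kappa,L)$, and $\|F_0-F_1\|_\infty\le4M\beta^2$.*

*Proof.* Put $s=|S|/r$. By Lemma 1 and (3),

$$\mathbb E[U(S)^2\mid P]\le2e^{-s}\frac{s^k}{k!}\,n^{-16\tau}\le2n^{-16\tau}.$$

So each $\xi(S)$ has conditional variance at most $2n^{-12}$. A union bound gives $\mathbb P[\neg\mathcal V]\le2^{n+1}e^{-n^4/16}\le1/n$. Also $\xi(\emptyset)=0$, since $U(\emptyset)=0$.

The marginals of $H$ lie in $[\nu,(2n-1)\nu]$, and its second differences equal $-2\nu$. On $\mathcal V$, both $H$ and $H+\xi$ therefore have marginals in $[0,2n\nu]$ and second differences in $[-4\nu,0]$.

By Lemma 1, each $F_i$ is monotone and submodular, with smoothness at most $M(r^{-2}+4\nu)\le L$. Its marginals lie in $[M\lambda,M(\lambda+\mu)]$, so its curvature is at most $\mu/(\lambda+\mu)=\kappa$. Finally, $\|F_0-F_1\|_\infty\le M(3\beta^2+\nu/2)\le4M\beta^2$. □

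### 3.3 The price of privacy

Let $\mathcal A$ make at most $n^\tau$ linear queries under the constraint $|S|\le r$. On oracles outside $\mathcal F(\kappa,L)$, we stop it after $n^\tau$ queries and replace a missing or infeasible output by $\emptyset$. Let $S_0$ and $S_1$ be its outputs on $F_0$ and $F_1$, and let

$$\mathcal H=\{S:|S\cap X|\ge r/4\}.$$

**Lemma 4.** *We have $\mathbb P[S_0\in\mathcal H\mid\mathcal V]\le2n^{-r/100}$. If $\mathcal A$ is a $(1-\frac\kappa e-\gamma,\mathcal E)$-approximation with $\mathcal E\le\beta M/24$, then $\mathbb P[S_1\in\mathcal H\mid\mathcal V]\ge\frac12$.*

*Proof.* Given $(O,X\cup Z)$, the set $X$ is a uniformly random subset of $X\cup Z$, independent of $S_0$. By (2),

$$\mathbb P[S_0\in\mathcal H]\le2^rn^{-r/60}\le n^{-r/100}.$$

Conditioning on $\mathcal V$ at most doubles this probability.

For the second claim, let $\bar S$ be the output on $\bar F=F_1-MU$. Given $P$, the function $\bar F$ is a fixed vector plus $M\xi$. Hence $\bar S$ is independent of $(O,Z)$ given $P$, and by (3) it is atypical with probability at most $1/n$.

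Given $P$, Lemma 2 bounds the distance between the laws of $S_1$ and $\bar S$, averaged over $(O,Z)$, by $n^{\tau/2}/(2n^{2\tau})\le1/n$. Thus $S_1$ is atypical with probability at most $2/n$, and with probability at most $3/n$ given $\mathcal V$. We condition on $\mathcal V$ from now on.

For typical $S$ with $|S|\le r$,

$$R_1(S)=\bar R(S)\ge e^{-(1-\beta)-\beta(o+x)}\ge1/e.$$

If in addition $S\notin\mathcal H$, then $o+x\le\frac12$, so $R_1(S)\ge e^{-1+\beta/2}\ge\frac1e+\frac\beta6$. For atypical $S$ we use $R_1(S)\ge0$. Since $H(S)+\xi(S)\le1/n$ for feasible $S$, we obtain

$$\frac{\mathbb EF_1(S_1)}M\le1-\frac1e+\lambda r+\frac4n-\frac\beta6\,\mathbb P[S_1\notin\mathcal H].\tag{4}$$

On the other hand, $R_1(O)=\phi(1)\le a$, so $\mathrm{OPT}\ge M(1+\lambda r-a)$. Also $\kappa(1+\lambda r)\le\mu r\le1+1/n$. The approximation guarantee therefore gives

$$\frac{\mathbb EF_1(S_1)}M\ge1-\frac1e+\lambda r-\frac1n-a-\frac{2\gamma}\kappa-\frac{\mathcal E}M.\tag{5}$$

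Comparing (4) and (5), and using $5/n\le a$,

$$\frac\beta6\,\mathbb P[S_1\notin\mathcal H]\le2\Big(a+\frac\gamma\kappa\Big)+\frac{\mathcal E}M\le\frac\beta{24}+\frac\beta{24}.\qquad\square$$

We now combine Lemmas 3 and 4 with group privacy.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\in(0,1]$, $L,\Delta>0$, $0<\epsilon\le1$, $0\le\delta\le\epsilon/100$ and $\gamma\ge0$. Let $\tau\ge1$ be an integer, and assume that $n\ge r^4$ and $\tau/r+\gamma/\kappa\le c$. Put $\Lambda=\min\{r\ln n,\ln(\epsilon/\delta)\}$, so that $\Lambda=r\ln n$ when $\delta=0$.*

*Under the constraint $|S|\le r$, every $(\epsilon,\delta)$-private $(1-\frac\kappa e-\gamma,\mathcal E)$-approximation that makes at most $n^\tau$ linear queries satisfies*

$$\mathcal E\ge c\min\Big\{Lr^2,\ \sqrt{\frac{L\Delta r^2\Lambda}{\epsilon}},\ \frac{\Delta\Lambda}{\epsilon\,(\tau/r+\gamma/\kappa)}\Big\}.$$

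*Proof.* Let $\Lambda'=\min\{r\ln n/100,\ln(\epsilon/\delta)\}$, so that $\Lambda'\ge\ln100$. Let $T=\lfloor\Lambda'/(2\epsilon)\rfloor$, so that $T\ge\Lambda/(400\epsilon)$. Take $\beta$ to be the point of $[\beta_0,\frac12]$ closest to $\sqrt{T\Delta/(2Lr^2)}$, and set

$$M=\min\Big\{\frac{Lr^2}2,\ \frac{T\Delta}{4\beta^2}\Big\}.$$

Fix a partition and a noise vector for which $\mathcal V$ holds. For $D\in\{0,1\}^T$ with average $\bar D$, define $F_D=(1-\bar D)F_0+\bar DF_1$. By Lemma 3 and convexity, this is a $\Delta$-sensitive family in $\mathcal F(\kappa,L)$.

Apply Theorem 1 to the two constant datasets, and average over the construction given $\mathcal V$. If $\mathcal E\le\beta M/24$, Lemma 4 yields

$$\tfrac12\le e^{T\epsilon}\big(2n^{-r/100}+\delta/\epsilon\big)\le3e^{-\Lambda'/2}\le0.3,$$

a contradiction. Hence $\mathcal E>\beta M/24$.

The product $\beta M$ equals $Lr^2/4$, $\sqrt{Lr^2T\Delta/8}$ or $T\Delta/(4\beta_0)$, according to whether $\sqrt{T\Delta/(2Lr^2)}$ lies above, inside or below $[\beta_0,\frac12]$. The claim follows after decreasing $c$. □

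The theorem also applies to algorithms with fractional outputs, such as private continuous greedy. Swap rounding (Chekuri et al., 2010) makes no queries to the objective and does not decrease its expected value.

With no restriction on $L$, the third term also shows what a smaller ratio can buy. For $\kappa/r\le\gamma\le c\kappa/2$ and polynomially many queries, pure privacy at ratio $1-\frac\kappa e-\gamma$ costs $\Omega(\kappa\Delta r\ln n/(\gamma\epsilon))$.

## 4 A nearly matching algorithm

Let $\mathcal M$ be a matroid of rank $r$. Instead of perturbing all $n$ coordinates of a gradient, our algorithm keeps one base and replaces a block of it in each round. A whole block is chosen by a single exponential mechanism of sensitivity $\Delta$. Smoothness makes this mechanism efficient when the block is small enough.

Maintaining a base in place of the continuous greedy iterate is an idea of Ganz Rozenman et al. (2026), who swap single elements. The treatment of curvature uses the decomposition of Sviridenko et al. (2017) and the time-dependent weights of Feldman (2021).

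### 4.1 Sampling a block

Let $\pi$ be a positive distribution on the bases of a matroid of rank $b\ge2$. The *down-up walk* deletes a uniformly random element of the current base, and then completes the base according to the conditional law under $\pi$.

For an independent set $I$ with $|I|\le b-2$, the *link graph* has edge weights $\mathbb P_{B\sim\pi}[I\cup\{u,v\}\subseteq B]$ for distinct $u,v\notin I$, with isolated vertices removed. It is complete multipartite, and hence connected. Let $\rho_i$ be the largest second eigenvalue of the random walk on a link graph with $|I|=i$. We use two published results.

1. If $\rho_{b-2}\le\zeta$ with $0\le\zeta<1/(b-1)$, then $\rho_i\le\zeta/(1-(b-2-i)\zeta)$ for all $i$ (Oppenheim, 2018).
2. The down-up walk is reversible for $\pi$, has nonnegative eigenvalues, and has spectral gap at least $\frac1b\prod_{i=0}^{b-2}(1-\rho_i)$ (Alev and Lau, 2020).

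The next lemma perturbs the argument of Anari et al. (2019) for uniformly random bases.

**Lemma 5.** *Let $\mathcal N$ be a matroid of rank $b\ge1$ on at most $n$ elements. Let $q$ be an $L$-smooth set function, and suppose that $\eta Lb\le\frac14$. The distribution $\pi(B)\propto e^{\eta q(B)}$ on the bases of $\mathcal N$ can be sampled within total variation distance $\omega$ using $\mathrm{poly}(n,\ln(1/\omega))$ evaluations of $q$.*

*Proof.* For $b=1$ we sample directly, so let $b\ge2$. When $|I|=b-2$, the edge weights of the link graph are proportional to $\alpha_u\alpha_v\chi_{uv}$, where $\alpha_u=e^{\eta q(u\mid I)}$ and $\chi_{uv}\in[e^{-\eta L},e^{\eta L}]$.

The adjacency matrix of a complete multipartite graph is the all-ones matrix minus a positive semidefinite matrix, so it has at most one positive eigenvalue. Diagonal rescaling preserves this property. If all $\chi_{uv}$ were $1$, the random walk would therefore have spectral gap at least $1$.

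For edge weights $W_{uv}$ and degrees $W_u$, the gap is the infimum over nonconstant $\varphi$ of

$$\frac{\sum_{\{u,v\}}W_{uv}(\varphi_u-\varphi_v)^2}{\min_m\sum_uW_u(\varphi_u-m)^2}.$$

Restoring the factors $\chi_{uv}$ multiplies this ratio by at least $e^{-2\eta L}$. Hence $\rho_{b-2}\le2\eta L\le1/(2b)$. The two results above give $\rho_i\le1/b$ for all $i$, and a down-up gap of at least $1/(eb)$.

Start the walk from a base $B_0$ that maximizes $\sum_{v\in B}q(v\mid\emptyset)$. This sum differs from $q(B)-q(\emptyset)$ by at most $Lb^2/2$, so

$$\pi(B_0)\ge n^{-b}e^{-\eta Lb^2}\ge(en)^{-b}.$$

Thus $\mathcal O(b(b\ln n+\ln(1/\omega)))$ steps suffice. Each step uses at most $n$ evaluations. □

### 4.2 The Private Block Exchange algorithm

Assume that $0<L\le r\Delta/\epsilon$, and put $K=\lceil\sqrt{\epsilon Lr/\Delta}\rceil\le r$. For $j=1,\dots,2K$, let $p_j=\lceil j/2\rceil$. Define times by $t_{2K}=1$ and $t_{j-1}=(1-1/p_j)t_j$. Then $t_0=0$, $t_{2i}=i^2/K^2$ and $t_j\le p_j^2/K^2$. Set

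$$s_j=t_j-t_{j-1}=\frac{t_j}{p_j},\qquad w_j=\prod_{l>j}(1-s_l),\qquad\eta_j=\frac{\epsilon p_j}{8K^2\Delta},\qquad N=\lceil r^2\ln(2n)\rceil.$$

**Algorithm 1** Private Block Exchange, with exact sampling

**Input:** the matroid $\mathcal M$, a value oracle for $F$, and $L,\Delta,\epsilon$.
**Initialization:** a fixed base $S$.
**For** $j=1,\dots,2K$:

1. Split $S$, by a fixed rule, into $p_j$ nonempty blocks of size at most $\lceil r/p_j\rceil$. Pick a block $A$ uniformly at random.
2. Draw $J_1,\dots,J_N\sim t_j1_{S\setminus A}$ independently, and define
$$q(B)=\frac{w_j}N\sum_{i=1}^NF(J_i\cup B)-(1-w_j)F(V\setminus B).$$
3. Draw a base $B$ of the contraction $\mathcal M/(S\setminus A)$ with probability proportional to $e^{\eta_jq(B)}$.
4. Set $S\leftarrow(S\setminus A)\cup B$.

**Output:** $S$.

The analysis uses the exchange theorem of Greene and Magnanti (1975). If $S$ and $O$ are bases and $S$ is partitioned into $A_1,\dots,A_p$, then $O$ has a partition $O_1,\dots,O_p$ in which each $O_i$ is a base of $\mathcal M/(S\setminus A_i)$.

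**Lemma 6.** *Algorithm 1 is $(\epsilon/2)$-private. For $F\in\mathcal F(\kappa,L)$, its output satisfies*

$$\mathbb EF(S)\ge\Big(1-\frac\kappa e+\frac\kappa{15K}\Big)\mathrm{OPT}-\frac{104Lr^2}K-\frac{32K\Delta r\ln n}\epsilon.$$

*Proof.* Given the earlier rounds, $A$ and the $J_i$ are drawn without using the data, and $q$ is $\Delta$-sensitive. By Theorem 2, the total privacy parameter is $\sum_j2\eta_j\Delta=\epsilon(K+1)/(4K)\le\epsilon/2$.

Let $O$ be an optimal base, let $\ell_v=F(v\mid V\setminus\{v\})$, and let $G(S)=F(S)-\ell(S)$. The function $G$ is monotone, submodular and $L$-smooth. Moreover $G(O)\le\kappa F(O)$, because $\ell(O)\ge(1-\kappa)\sum_{v\in O}F(\{v\})$. Let $g$ be the multilinear extension of $G$.

Write $S^{(j)}$ for the base after round $j$, and define

$$x_j=t_j1_{S^{(j)}},\qquad\Psi_j=w_jg(x_j)+\langle\ell,x_j\rangle.$$

Then $\Psi_0=0$ and $\Psi_{2K}=F(S^{(2K)})$.

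Fix a round $j$ and condition on $S=S^{(j-1)}$. Abbreviate $x=x_{j-1}$, $y=t_j1_{S\setminus A}$ and $b=\lceil r/p_j\rceil\le2r/p_j$. Then $x_j=y+t_j1_B$, and

$$\mathbb Ey=x,\qquad\|y-x\|_1\le2t_jb,\qquad\|x_j-x\|_1\le3t_jb.\tag{6}$$

We first compare $q$ with the linear score

$$d=w_j\nabla g(x)+\ell=w_j\nabla f(x)+(1-w_j)\ell.$$

For $v\notin S\setminus A$, let $m_v=\frac1N\sum_iF(v\mid J_i)$. Given $A$, this is an average of independent variables with mean $\nabla_vf(y)$, each lying in an interval of length $Lr$. By Hoeffding's lemma,

$$\mathbb E\max_v|m_v-\nabla_vf(y)|\le Lr\sqrt{\ln(2n)/(2N)}\le L.$$

By (6), $|\nabla_vf(y)-\nabla_vf(x)|\le2Lb$. For every candidate $B'$, smoothness shows that $q(B')-q(\emptyset)$ is within $Lb^2/2$ of $w_jm(B')+(1-w_j)\ell(B')$. Altogether,

$$\mathbb E\max_{B'}|q(B')-q(\emptyset)-d(B')|\le4Lb^2.$$

By the exchange theorem, the best candidate has $d$-value at least $d(O)/p_j$ on average over $A$. There are at most $n^b$ candidates, so Theorem 2 gives

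$$\mathbb E\,d(B)\ge\frac{d(O)}{p_j}-8Lb^2-\frac{b\ln n}{\eta_j}.\tag{7}$$

Since $g$ is monotone and concave along nonnegative directions, $\langle\nabla g(x),1_O\rangle\ge G(O)-g(x)$. Using $w_{j-1}=w_j(1-s_j)$, we can now write

$$\begin{aligned}
\mathbb E[\Psi_j-\Psi_{j-1}]
&\overset{(a)}\ge\mathbb E\langle d,x_j-x\rangle+s_jw_jg(x)-\tfrac92Lt_j^2b^2\\
&\overset{(b)}\ge s_jd(O)+s_jw_jg(x)-t_j\Big(13Lb^2+\frac{b\ln n}{\eta_j}\Big)\\
&\overset{(c)}\ge s_j\big(w_jG(O)+\ell(O)\big)-\frac{52Lr^2}{K^2}-\frac{16\Delta r\ln n}\epsilon.
\end{aligned}$$

Here (a) uses Taylor's theorem and (6). Step (b) uses $\mathbb Ey=x$ and (7). Step (c) uses the gradient inequality above, $t_j\le p_j^2/K^2$ and $b\le2r/p_j$.

Finally, $\sum_js_j=1$ and $\sum_js_jw_j=1-w_0$. Summed over the $2K$ rounds, the main terms give $F(O)-w_0G(O)\ge(1-\kappa w_0)\mathrm{OPT}$. By the arithmetic-geometric mean inequality,

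$$w_0\le\Big(1-\frac1{2K}\Big)^{2K}\le e^{-1-1/(4K)}\le\frac1e-\frac1{15K}.\qquad\square$$

It remains to replace exact sampling by Lemma 5 without losing pure privacy. We use the standard device of mixing with a data-independent distribution; see, for example, Lin et al. (2025).

**Theorem 4.** *Let $\kappa\in(0,1]$, $0<\epsilon\le1$ and $0<L\le r\Delta/\epsilon$. For every matroid of rank $r$ on $n\ge2$ elements, there is an $\epsilon$-private $(1-\frac\kappa e,\mathcal E)$-approximation on $\mathcal F(\kappa,L)$ with*

$$\mathcal E=\mathcal O\Big(\Big(\sqrt{\frac{L\Delta r^3}\epsilon}+\frac{\Delta r}\epsilon\Big)\ln n\Big).$$

*It makes $\mathrm{poly}(n,\ln\frac1{\kappa\epsilon})$ value queries in the worst case.*

*Proof.* In each round, $q$ is $L$-smooth and $\eta_jLb\le\epsilon Lr/(4K^2\Delta)\le\frac14$. Put $\theta=\kappa/(30K)$, and implement Step 3 by Lemma 5 with $\omega=\theta\epsilon n^{-r}/(16K)$. The output is then within total variation distance $\theta\epsilon n^{-r}/8$ of that of Algorithm 1.

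With probability $\theta$, discard this output. Instead, build a base by repeatedly adding a uniformly random element that preserves independence. This procedure gives each base probability at least $n^{-r}$.

The same mixture applied to Algorithm 1 is $(\epsilon/2)$-private, and it gives each base probability at least $\theta n^{-r}$. The implemented probabilities are therefore within factors $1\pm\epsilon/8$ of the exact ones. Pure privacy follows from

$$e^{\epsilon/2}\,\frac{1+\epsilon/8}{1-\epsilon/8}\le e^\epsilon.$$

The two changes reduce the expected value by at most $2\theta\,\mathrm{OPT}=\kappa\,\mathrm{OPT}/(15K)$. Lemma 6 and the choice of $K$ give the stated error. The query bound follows from Lemma 5, since an evaluation of $q$ costs $N+1$ value queries. □

Theorem 4 and Theorem 3 with $\gamma=\delta=0$ together give the square-root law.

**Corollary 1.** *Fix a sufficiently large constant $\tau$. Let $r$ be sufficiently large, $n\ge r^4$, $\kappa,\epsilon\in(0,1]$ with $\kappa\epsilon\ge2^{-n}$, and*

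$$\frac{\Delta\ln n}{r\epsilon}\le L\le\frac{r\Delta}\epsilon.$$

*Let $\mathcal E^*$ be the optimal error of $\epsilon$-private $(1-\frac\kappa e)$-approximation on $\mathcal F(\kappa,L)$ with $n^\tau$ queries, in the worst case over rank-$r$ matroids on $n$ elements. For value queries, exact multilinear queries and arbitrary linear queries alike,*

$$\Omega\Big(\sqrt{\frac{L\Delta r^3\ln n}\epsilon}\Big)\le\mathcal E^*\le\mathcal O\Big(\sqrt{\frac{L\Delta r^3}\epsilon}\,\ln n\Big).$$

## 5 Conclusion

In the range of Corollary 1, the trade-off (1) between discretization and noise is inherent to query-efficient private maximization, except for its factor $n$. Exact access to the multilinear extension does not avoid it, and neither does small positive curvature at the ratio $1-\frac\kappa e$.

Several questions remain open here. A factor $\sqrt{\ln n}$ separates our bounds, and the lower bound assumes $n\ge r^4$. Theorem 3 applies to knapsacks and to approximate privacy, but we have not matched it for general knapsacks or for inverse-polynomial $\delta$.
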